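# Ideal-Gas Law of Lateral Predictive Coding Extends to Arbitrary Input Correlations and Can Persist to Zero Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal lateral predictive coding networks of $N$ units are known to obey the ideal-gas law $E=NT/2$ in some temperature interval when all pairs of inputs are equally correlated. We determine the range of this law for an arbitrary correlation matrix, up to margins that vanish for large well-conditioned systems. Its upper end is given by a convex program. For uniform correlation $c$ we also resolve the lower end. At fixed $c$ and large $N$, the law holds down to $T=0$ if $N$ is even, and exactly down to $2(1-c)/N^2$ if $N$ is odd. This regime ends at $1-c\sim 2/\ln N$. Rotation-symmetric networks determine the lower end only when $1-c\lesssim 4/N$.

## Introduction

In lateral predictive coding (LPC), the units of one layer predict each other's inputs and transmit only the errors [1,2]. Small errors save energy, but they are easily corrupted by noise. Huang, Zhou, Huang and Zhou [3] expressed this conflict as the minimization of a free energy. For uniformly correlated inputs and $N\ge3$, they showed that rotation-symmetric networks realize an ideal-gas law below an explicit temperature $T_N^{\rm rb}$. They located the lower end of the law numerically. They proposed heterogeneous inputs as an extension, and examined the three-unit case.

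Later work replaced the quadratic cost by an $L_1$ cost [4], and showed that, for uniform inputs, the response time can be varied without leaving the ideal-gas state [5]. To our knowledge, the range of the law has remained open, for general inputs and even for uniform ones.

Here we prove two theorems on this range. The first applies to every positive definite correlation matrix. The second gives nearly matching necessary and sufficient conditions for uniform inputs at temperatures that rotation-symmetric networks cannot reach. The proofs are in the Supplementary Information.

## Model and free energy

We use the model of Ref. [3]. The state $\vec x$ responds to an input $\vec s$ by

$$\frac{d\vec x}{dt}=\vec s-(I+W)\vec x ,\qquad w_{ii}=0 . \tag{1}$$

Call a real matrix *stable* if all its eigenvalues have positive real part. Convergence of (1) requires $I+W$ to be stable. We use this exact condition, without the numerical cutoff $10^{-5}$ of Ref. [3].

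Let $C=\langle\vec s\,\vec s^{\,\top}\rangle$ be positive definite. Let $\epsilon_i$ be the eigenvalues of the output correlation matrix $(I+W)^{-1}C(I+W)^{-\top}$. The energy is $E=\sum_i\epsilon_i$ and the entropy is $S=-\ln\det(I+W)$, so

$$F=E-TS=\sum_i\Big(\epsilon_i-\frac T2\ln\epsilon_i\Big)+\frac T2\ln\det C . \tag{2}$$

Each summand is smallest at $\epsilon_i=T/2$. We call $T$ *ideal* if some admissible $W$ attains this bound. Every global minimizer of $F$ then has uncorrelated outputs of variance $T/2$, and $E=NT/2$.

Put $t=\sqrt{T/2}$ and $B=t(I+W)$. Then $T$ is ideal exactly when there is a matrix $B$ with

$$BB^\top=C,\qquad B_{11}=\dots=B_{NN}=t,\qquad B\text{ stable}. \tag{3}$$

The only symmetric stable factor of $C$ is $C^{1/2}$. Hence reciprocity is broken at every ideal temperature except possibly one.

## Ideal-gas law for arbitrary input correlations

Let $\sigma^2=\max_iC_{ii}$, and define

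$$t_+=\min\big\{\mathrm{Tr}\,(\Lambda C\Lambda)^{1/2}:\ \Lambda\ge0\text{ diagonal},\ \mathrm{Tr}\,\Lambda=1\big\},\qquad T_+=2t_+^2 . \tag{4}$$

The objective is the trace norm of $\Lambda C^{1/2}$. It is therefore convex, and $\sqrt{\lambda_{\min}(C)}\le t_+\le\sigma$.

**Theorem 1.** *Let $C$ be any positive definite $N\times N$ matrix.*

*(a) No temperature above $T_+$ is ideal.*

*(b) The temperature $T=2t^2$ is ideal whenever*
$$t\,(t_+-t)\ \ge\ 4\sigma^2N^{-1/4}. \tag{5}$$

*(c) Let $N\ge3$. Suppose that $C$ is irreducible and that the minimum in (4) is attained at a strictly positive $\Lambda$. Then all of $(T_+-\delta,T_+]$ is ideal for some $\delta>0$.*

Irreducible means that the units do not split into two mutually uncorrelated groups.

If $\sigma^2/\lambda_{\min}(C)$ stays bounded, parts (a) and (b) identify the ideal range as $(0,T_+)$, up to relative margins $O(N^{-1/4})$. No symmetry or randomness is assumed.

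Part (c) gives the exact upper end at finite $N$. Its hypothesis is open in $C$. It holds whenever $C$ is irreducible and $C^{1/2}$ has constant diagonal, as for translation-invariant inputs on a ring. In that case $T_+=2(\mathrm{Tr}\,C^{1/2}/N)^2$. For $C_{ii}=1$ and $C_{ij}=c$ this is the critical temperature of Ref. [3],

$$T_N^{\rm rb}=2\Big(\sqrt{1+(N-1)c}+(N-1)\sqrt{1-c}\Big)^2\Big/N^2 .$$

Some hypothesis is needed in (c). For $C=\mathrm{diag}(1,\dots,1,4)$ we have $t_+=1$, and (3) has no solution at $t=1$.

## Lower end of the ideal-gas range

Now let $C_{ii}=1$ and $C_{ij}=c\in(0,1)$, with $N\ge3$. Define

$$g=\frac c{1-c},\quad \kappa=\sqrt{1+Ng},\quad \tau=\sqrt{\frac T{2(1-c)}},\quad Q=N\tau(1-\tau)+\ln\kappa . \tag{6}$$

In the rotation-symmetric solutions of Ref. [3], the matrix $\tau(I+W)$ has the eigenvalue $\kappa$, and also the eigenvalue $1$ if $N$ is even. The other eigenvalues form conjugate pairs on the unit circle, with arbitrary real parts in $(0,1]$. These networks therefore cover

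$$\kappa<N\tau\le\kappa+N-1\ \ (N\text{ odd}),\qquad \kappa+1<N\tau\le\kappa+N-1\ \ (N\text{ even}). \tag{7}$$

The right endpoint is $T_N^{\rm rb}$. Below this range, the law is governed by a comparison of $g$ with $Q$.

**Theorem 2.**

*(a) Let $T$ be ideal. If $N\tau\le\kappa$, then $g\le Q+1$. If $N$ is odd, then $N\tau>1$.*

*(b) Let $N\ge400$ and $\tau<1/2$, with $N\tau>1$ if $N$ is odd. If $g\le Q-4\sqrt Q$, then $T$ is ideal.*

**Corollary.**

*(i) Suppose $g\le\ln\kappa-4\sqrt{\ln\kappa}$, or $g\le\frac12\ln\kappa-3$. Then the set of ideal temperatures is exactly*
$$\big(0,\,T_N^{\rm rb}\big]\ \ (N\text{ even}),\qquad \big(2(1-c)/N^2,\,T_N^{\rm rb}\big]\ \ (N\text{ odd}). \tag{8}$$

*(ii) Fix $\delta>0$. Suppose $N\ge N_0(\delta)$ and $(\frac12+\delta)\ln N\le g\le N/4$. Put*
$$T_*=\frac{1-c}2\Big(1-\sqrt{1-4(g-\ln\kappa)/N}\Big)^2 . \tag{9}$$
*Then no $T<(1-\delta)T_*$ is ideal, and every $T\in[(1+\delta)T_*,T_N^{\rm rb}]$ is ideal.*

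*(iii) Suppose $g>N/4+\ln\kappa+1$. Then every ideal temperature exceeds $2[1+(N-1)c]/N^2$. For odd $N$, the ideal set is exactly $\big(2[1+(N-1)c]/N^2,\,T_N^{\rm rb}\big]$.*

Case (i) covers every fixed $c\in(0,1)$ once $N$ is large. For $c=0.2$, any $N\ge2\times10^6$ suffices. At fixed $c$, the rotation-symmetric solutions stop near $T=2c/N$. The true lower end is smaller by a factor of order $N$ for odd $N$, and it is zero for even $N$.

By Theorem 2(a), persistence to $T=0$ requires $g\le\ln\kappa+1$. Together with (i), this places the threshold at $g\sim\frac12\ln N$, that is, at $1-c\sim2/\ln N$.

Case (iii) applies to $N=5$, $c=0.8$. It proves that the lower critical temperature $0.3360$, found by annealing in Ref. [3], is exact.

## Discussion

The ideal-gas law does not depend on symmetry of the inputs. In a large, well-conditioned system it occupies almost the whole range permitted by the convex bound (4). For uniform inputs at fixed $c$, the low-temperature breakdown seen in small systems disappears at large even $N$. The networks that remain ideal as $T\to0$ must break rotational symmetry, by (7).

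Several questions remain open. Condition (5) is useful only for large $N$, and we do not claim that the exponent $1/4$ is optimal. Theorem 2(b) gives no information below the range (7) when $Nc$ is small. We have not addressed the discontinuous transitions that Ref. [3] observed outside the ideal range.

---

# Supplementary Information

We write $\mathrm{sym}\,X=(X+X^\top)/2$, and $\|X\|$ denotes the Frobenius norm.

## On the upper critical temperature

Put $\Phi(\Lambda)=\mathrm{Tr}(\Lambda C\Lambda)^{1/2}$. For $\Lambda=\mathrm{diag}(\lambda_i)>0$, let

$$P=(\Lambda C\Lambda)^{1/2},\qquad B_0=\Lambda^{-1}P .$$

Then $B_0B_0^\top=C$, and $B_0$ is stable because it is similar to $\Lambda^{-1/2}P\Lambda^{-1/2}$. Differentiation gives

$$\partial\Phi/\partial\lambda_i=(C\Lambda P^{-1})_{ii}=(B_0)_{ii}. \tag{10}$$

These factors are known in quantum detection as weighted square-root measurements [6]. The minimization (4) is analogous to the choice of a least favourable prior in that theory [7].

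*Proof of Theorem 1(a).* Suppose $B$ satisfies (3) and $\mathrm{Tr}\,\Lambda=1$. Then $t=\mathrm{Tr}(\Lambda B)$. This is at most the trace norm of $\Lambda B$, which is $\Phi(\Lambda)$. ∎

*Proof of Theorem 1(c).* At a positive minimizer the derivatives (10) are all equal. Their common value is $\sum_i\lambda_i(B_0)_{ii}=t_+$, so $T_+$ is ideal.

Consider the map $U\mapsto\mathrm{diag}(B_0U)$ on $SO(N)$. A diagonal matrix $D$ annihilates the image of its derivative at $U=I$ exactly when $DB_0$ is symmetric. In that case $D\Lambda^{-1}$ commutes with $P$, hence with $\Lambda C\Lambda$. By irreducibility, $D$ is a multiple of $\Lambda$. In particular, no nonzero traceless $D$ has this property.

By the implicit function theorem, the $U$ near $I$ for which $B_0U$ has constant diagonal form a manifold of dimension $(N-1)(N-2)/2\ge1$. On this manifold, the constant equals $\mathrm{Tr}(\Lambda B_0U)=\mathrm{Tr}(PU)$. This is strictly less than $\mathrm{Tr}\,P=t_+$ when $U\ne I$. Along a short curve from $I$, the constant takes all values in an interval ending at $t_+$, and $B_0U$ remains stable. ∎

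Any other minimizer $\Lambda'$ satisfies $\mathrm{Tr}(\Lambda'B_0)=\Phi(\Lambda')$. This makes $\Lambda'B_0$ symmetric, so $\Lambda'=\Lambda$. The minimizer is thus unique, and the hypothesis of (c) survives small changes of $C$.

## On the ideal-gas law for arbitrary correlations

Horn [8] described the diagonals of rotation matrices by a parity polytope. We need a version that is continuous and preserves stability.

**Lemma 1.** *On the set $\{x\in(0,1)^m:\sum_ix_i(1-x_i)>1\}$ there is a continuous map $x\mapsto U(x)\in O(m)$ with $U_{ii}=x_i$ and $\mathrm{sym}\,U$ positive definite.*

*Proof.* Put $p_i=1-x_i$. For $y\in\mathbb R^m$ and a subset $A$, write $y(A)=\sum_{i\in A}y_i$. Define $\Psi(y)=\ln\sum_{|A|\text{ even}}e^{y(A)}$.

Take the set of indices with $y_i>0$. If its size is odd, add or remove an index with smallest $|y_i|$. For $y\ne0$ this gives

$$\max_{|A|\text{ even}}y(A)-p\cdot y\ \ge\ \sum_i|y_i|\,x_i(1-x_i)-\min_i|y_i|\ >\ 0 .$$

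So $p$ is interior to the convex hull of the indicator vectors of even sets. The function $\Psi(y)-p\cdot y$ is therefore coercive, and its Hessian is positive definite. The equation $\nabla\Psi(y)=p$ has a unique solution, which depends smoothly on $x$.

Let $K_{ij}=\mathrm{sgn}(j-i)\,e^{(y_i+y_j)/2}$. The principal minors of the matrix $\mathrm{sgn}(j-i)$ equal $1$ in even order and $0$ in odd order. Hence $\Psi=\ln\det(I+K)$, and

$$p_i=\partial_i\Psi=1-[(I+K)^{-1}]_{ii}=1-[(I-K^2)^{-1}]_{ii}.$$

The matrix $U=(I-K^2)^{-1}\big[I+K(2I-K^2)^{1/2}\big]$ is orthogonal. Its symmetric part is $(I-K^2)^{-1}$, which is positive definite and has diagonal $x$. ∎

*Proof of Theorem 1(b).* Rescale so that $\sigma=1$. Put $\eta=N^{-1/4}$ and $\Delta=t_+-t$. Then $t\Delta\ge4\eta$ and $t+\Delta\le1$.

**Step 1: a stable factor with diagonal at least $t$.** We have $\Phi(\Lambda)-t\,\mathrm{Tr}\,\Lambda\ge\Delta\,\mathrm{Tr}\,\Lambda$. So the left side attains a minimum over the region $\lambda_1,\dots,\lambda_N\ge1$. Take $B_0$ at this minimum, and put $d_i=(B_0)_{ii}\le1$ and $s_i=d_i-t$.

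By (10), $s_i\ge0$, and $\lambda_i=1$ on the set $Z=\{i:s_i>0\}$. Therefore

$$\sum_is_i=\sum_i\lambda_is_i=\Phi(\Lambda)-t\,\mathrm{Tr}\,\Lambda\ \ge\ N\Delta . \tag{11}$$

Let $U$ be orthogonal, with positive definite symmetric part, and equal to the identity outside $Z$. Then $U$ commutes with $\Lambda$, so $U\Lambda^{-1}$ has positive definite symmetric part. The factor $B_0U$ is similar to $P^{1/2}U\Lambda^{-1}P^{1/2}$ and is thus stable. Its diagonal entries outside $Z$ equal $t$. It remains to choose $U$ so that the entries in $Z$ also equal $t$.

**Step 2: weakly coupled classes.** Put $\omega_{ij}=(B_0)_{ij}^2$ for distinct $i,j\in Z$, and $\omega_{ij}=0$ otherwise. These weights are symmetric, because $B_0$ agrees with $P$ on $Z\times Z$. Each row sums to at most $C_{ii}\le1$. Write $\omega(i,A)=\sum_{j\in A}\omega_{ij}$.

Let $n=\lfloor1/\eta\rfloor$ and $k=\lceil N/n\rceil$. Add dummy indices with zero $s_i$ and zero weights until there are $nk$ indices. Sort them by decreasing $s_i$ and cut the list into $n$ layers of length $k$.

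Consider partitions into $k$ classes, each containing one index from every layer. The entry of a class in one layer is at least the mean of the next layer. Also $N/k\ge n-n^2/N\ge1/\eta-2$. So (11) gives, for every class $A$,

$$\sum_{i\in A}s_i\ \ge\ N\Delta/k-1\ \ge\ \Delta/\eta-2\Delta-1 . \tag{12}$$

As in the local-search argument of Lovász [9], choose the partition with least total weight inside classes. Exchanging $i\in A$ with an index $j\in A'$ of the same layer cannot lower this total. Hence

$$\omega(i,A)\le\omega(i,A'\setminus j)+\omega(j,A\setminus i).$$

Sum over the $k-1$ choices of $j$, and add $\omega(i,A)$ to both sides. This gives $k\,\omega(i,A)\le1+(n-1)$, so

$$\omega(i,A)\le n/k\le\eta^2 . \tag{13}$$

**Step 3: lowering the diagonal.** Choose $\varepsilon>0$ so small that $d_i(1-\varepsilon)-\eta\sqrt{2\varepsilon}\ge t$ for all $i\in Z$. Consider the box

$$(t-\eta)/d_i\ \le\ x_i\ \le\ \min\{(t+\eta)/d_i,\ 1-\varepsilon\},\qquad i\in Z .$$

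In this box, $x_i(1-x_i)\ge(t-\eta)\max(s_i-\eta,0)$. By (12) and $n\eta\le1$,

$$\sum_{i\in A\cap Z}x_i(1-x_i)\ \ge\ (t-\eta)(\Delta/\eta-2\Delta-2)\ \ge\ 4-\Delta-2t-2t\Delta\ >\ 1 .$$

Apply Lemma 1 on each set $A\cap Z$. Let $U(x)$ be the resulting block-diagonal matrix, extended by the identity. By (13) and the Cauchy–Schwarz inequality,

$$\big|(B_0U(x))_{ii}-d_ix_i\big|\le\eta\sqrt{1-x_i^2}.$$

So $(B_0U(x))_{ii}-t$ is nonpositive on the lower $i$-th face of the box and nonnegative on the upper one. Continuous functions with these signs have a common zero in the box, by the Poincaré–Miranda theorem [10]. At that zero, $B_0U(x)$ solves (3). ∎

## The obstruction for uniform correlations

From now on let $R=N\tau$, $\ell=\ln\kappa$, $u=(1,\dots,1)^\top/\sqrt N$ and $B=\tau(I+W)$. Condition (3) becomes

$$BB^\top=I+(\kappa^2-1)uu^\top,\qquad B_{ii}=\tau,\qquad B\text{ stable}. \tag{14}$$

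*Proof of Theorem 2(a).* The singular values of $B$ are $\kappa,1,\dots,1$. Its eigenvalues are therefore $e^{\ell_j+i\phi_j}$ with $\ell_j\ge0$, $\sum_j\ell_j=\ell$ and $\cos\phi_j>0$. If $N$ is odd, one eigenvalue is real and at least $1$. Hence $R=\mathrm{Tr}\,B>1$.

Now suppose $R\le\kappa$. If $\kappa^2\le3$, then $g<1$ and $\tau<1$, so the claim is trivial. Assume $\kappa^2>3$ and put $r=1/\kappa$.

Let $\Pi=I-uu^\top$. Then $B=(\Pi+\kappa uu^\top)U$ with $U$ orthogonal. Define

$$\rho=u^\top Uu,\qquad X=\Pi(\mathrm{sym}\,B)\Pi=\Pi(\mathrm{sym}\,B^{-1})\Pi,\qquad Y=\mathrm{Tr}\,X .$$

We have $R=Y+\kappa\rho$ and $\mathrm{Tr}\,B^{-1}=Y+r\rho$. Subtracting these gives

$$\rho=\sum_j\cos\phi_j\,\frac{\sinh\ell_j}{\sinh\ell}\ \ge\ 0 . \tag{15}$$

Also $\rho<1$. Otherwise $Bu=\kappa u$, and stability would give $R>\kappa$.

**A constant diagonal makes $X$ large.** Let $a=\Pi(\mathrm{sym}\,B)u=\frac12(\Pi Uu+\kappa\Pi U^\top u)$. Both $\Pi Uu$ and $\Pi U^\top u$ have squared length $1-\rho^2$. Hence $4|a|^2\ge(\kappa-1)^2(1-\rho^2)$.

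The diagonal condition reads $\tau=\kappa\rho/N+2a_i/\sqrt N+X_{ii}$. Multiply by $a_i$ and sum over $i$. With $D=\Pi\,\mathrm{diag}(a)\,\Pi$, which is traceless, we get

$$2|a|^2/\sqrt N=-\mathrm{Tr}\big[D\,(X-YI/N)\big].$$

Since $\|D\|^2=(1-2/N)|a|^2$, Cauchy–Schwarz gives $4|a|^2/(N-2)\le\|X\|^2-Y^2/N$. Cauchy–Schwarz also gives $(\kappa-1)^2/(N-2)\ge\kappa^2/N-\frac12$. Therefore

$$\Big(\frac{\kappa^2}N-\frac12\Big)(1-\rho^2)\ \le\ \|X\|^2-\frac{Y^2}N . \tag{16}$$

**Stability makes $X$ small.** We have $\|X\|^2\le\|\mathrm{sym}\,B^{-1}\|^2-r^2\rho^2$ and $\|B^{-1}\|^2=N-1+r^2$. Hence

$$\|X\|^2-Y\ \le\ \tfrac12\mathrm{Tr}(I-B^{-1})^2-\tfrac12(1-r^2)+r\rho-r^2\rho^2 . \tag{17}$$

Put $f(s)=s-\frac12(1-e^{-s})^2$. The quantity $\frac12\mathrm{Re}(1-e^{-s-i\phi})^2$ is convex in $\cos\phi$. It is at most $s$ at $\cos\phi=0$, and it equals $s-f(s)$ at $\cos\phi=1$. For $\cos\phi\in[0,1]$ it is thus at most $s-f(s)\cos\phi$.

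With $y=e^{-s}$, the ratio $f'(s)/\cosh s=2y-2y^2/(1+y^2)$ increases in $y$. So it decreases in $s$, and since $f(0)=0$, the ratio $f(s)/\sinh s$ decreases too. Summing over the eigenvalues and using (15),

$$\tfrac12\mathrm{Tr}(I-B^{-1})^2\ \le\ \ell-\rho f(\ell)=(1-\rho)\ell+\tfrac\rho2(1-r)^2 .$$

Insert this into (17) and use $r^2<1/3$:

$$\|X\|^2-Y\ \le\ (1-\rho)\Big[\ell-\tfrac12+\tfrac{r^2}2(1+2\rho)\Big]\ \le\ (1-\rho)\ell . \tag{18}$$

**Conclusion.** By (16) and (18), $\kappa^2(1-\rho^2)/N+Y^2/N-Y\le(1-\rho)(\ell+1)$. Substituting $Y=R-\kappa\rho$ turns this into

$$(1-\rho)\Big[\frac{\kappa^2+R^2}N-R\Big]+\rho\Big[\frac{(\kappa-R)^2}N+\kappa-R\Big]\ \le\ (1-\rho)(\ell+1).$$

The second bracket is nonnegative, because $R\le\kappa$. Divide by $1-\rho$ to obtain $g<\kappa^2/N\le Q+1$. ∎

## Ideal networks without rotational symmetry

We first build an operator with a suitable spectrum, and then choose the basis of units. The basis must equalize the diagonals of two symmetric matrices at once. The general theorem of Damm and Faßbender [11] on this problem leaves two entries uncontrolled, so we construct the basis directly.

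**Lemma 2.** *Let $\kappa\ge3$, $0<R<N/2$ and $R\le\kappa+1$, with $R>1$ if $N$ is odd. Put $n=\lceil\ell^2\rceil$. Let $b\ge2$ be a power of two such that*

$$8b\le N,\qquad 2n+R+N/b+b+2\le N . \tag{19}$$

*Then (14) has a solution whenever*

$$g<(1-1/b)(\ell+R-6)-(b-2)-R^2/N . \tag{20}$$

*Proof.* We work in an abstract $N$-dimensional Euclidean space. We construct a unit vector $u$ and a stable operator $B$ with $BB^\top=I+(\kappa^2-1)uu^\top$. We then find an orthonormal basis with $e_i\cdot u=N^{-1/2}$ and $e_i\cdot Be_i=\tau$.

**Step 1: the operator.** Put $\mu=\kappa^{1/n}$ and $z_j=\mu^{j-1}\sqrt{\mu^2-1}$ for $1\le j\le n$. Then $|z|^2=\kappa^2-1$. Let $L$ be lower triangular, with $L_{jj}=\mu$ and $L_{ij}=(\mu^2-1)\mu^{i-j-1}$ for $i>j$. Geometric summation gives

$$LL^\top=I+zz^\top,\qquad (L^\top z)_j=\mu^{2(n-j)+1}z_j,\qquad (Lz)_j=\big[\mu+(j-1)(\mu-\mu^{-1})\big]z_j . \tag{21}$$

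Write $R=p+2x$, with $0<x\le1$ and an integer $p\ge0$ of the same parity as $N$. Let $G(x)$ be a plane rotation with cosine $x$. For small $\varepsilon\ge0$, define

$$B=\begin{pmatrix}\varepsilon L&\sqrt{1-\varepsilon^2}\,L\\-\sqrt{1-\varepsilon^2}\,I&\varepsilon I\end{pmatrix}\oplus I_p\oplus G(x_\varepsilon)\oplus G(\varepsilon)^{\oplus q}.$$

Here $2q=N-2n-p-2$, and $x_\varepsilon=x-O(\varepsilon)\le x$ is fixed by $\mathrm{Tr}\,B=R$. Call the first summand the *core*, and let $u=(z,0)/|z|$ in the core. Then $BB^\top$ has the required form.

The core has characteristic polynomial $[\lambda^2-\varepsilon(\mu+1)\lambda+\mu]^n$. So $B$ is stable for small $\varepsilon>0$.

Put $H=\mathrm{sym}\,B-\varepsilon I$. It vanishes on the space $\mathcal N$ of the last $q$ rotations. Our goal is to have $e_i\cdot He_i=\mathrm{Tr}\,H/N$ for all $i$.

**Step 2: estimates at $\varepsilon=0$.** On the core,

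$$H=\tfrac12\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad M=L-I .$$

We have $MM^\top z=(\kappa^2+1)z-(L+L^\top)z$. By (21), the ratios $((L+L^\top)z)_j/z_j$ at $j=n-1$ and $j=n$ differ by $(\mu^2-1)^2/\mu$. So $MM^\top z$ is not parallel to $z$, and $u,Hu,H^2u$ are linearly independent.

For all small $\varepsilon$, Gram–Schmidt therefore gives orthonormal vectors $u,v,v'$ in the core, continuous in $\varepsilon$, with

$$Hu=\alpha u+hv,\qquad Hv=hu+\beta v+h'v',\qquad h>0 . \tag{22}$$

For the rest of this step take $\varepsilon=0$. The block form gives $\alpha=\beta=v'\cdot Hv'=0$. By (21),

$$\gamma:=z^\top Lz/|z|^2=n(\mu-\mu^{-1})\,\kappa^2/(\kappa^2-1).$$

We have $\gamma\ge2\ell>1$. Also $\gamma\le\kappa$, the operator norm of $L$. Since $4h^2=|M^\top z|^2/|z|^2=\kappa^2+1-2\gamma$,

$$(\kappa-1)^2/N\ \le\ 4h^2/N\ \le\ g . \tag{23}$$

On $u^\perp$ the map $B^\top$ is an isometry. So the compression of $H$ to $u^\perp$ has spectrum in $[-1,1]$. Within the core, this compression has squared Frobenius norm

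$$\tfrac12\|M\|^2-2h^2=\gamma-1-n(\mu-1)\ \ge\ n(1-\mu^{-1})-1\ \ge\ \ell-\tfrac32 .$$

Here we used $\|M\|^2=\kappa^2-1-2n(\mu-1)$ and $n\ge\ell^2$.

Now delete the rows and columns of $v$ and $v'$ from this compression. By (22), every nonzero deleted entry lies in the row or column of $v'$. The squared norm drops by at most $2$, and so remains at least $\ell-7/2$.

**Step 3: modules.** Write $N=4+kb+r$ with $0\le r<b$. Group the units into $J=1+k+r$ modules of sizes $b_j$:

- module $0$ has size $4$;
- modules $1,\dots,k$ have size $b$;
- the other $r$ modules are single units.

Module $j$ will be spanned by a unit vector $m_j$ and an orthogonal subspace $V_j$ of dimension $b_j-1$. Write $\theta_j$ for the trace of the compression of $H$ to $V_j$. Put $\bar\tau=(\mathrm{Tr}\,H-\alpha)/N$, which equals $\tau$ at $\varepsilon=0$.

By (19), $\dim\mathcal N\ge J$. Let $\mathcal M$ be spanned by $u$, $v$ and $J-2$ orthonormal vectors of $\mathcal N$. Choose two further orthonormal vectors $\nu_1,\nu_2\in\mathcal N$, orthogonal to $\mathcal M$.

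Let $\psi_1,\psi_2$ be the coordinate vectors of $I_p\oplus G(x)$ with the two largest diagonal entries. These entries sum to $2$ if $p\ge2$, and to at least $2R/3$ otherwise. In both cases the sum exceeds $4\tau$. We can thus choose an angle $\phi$, continuous in $\varepsilon$, for which

$$V_0=\mathrm{span}\{v',\ \psi_1\cos\phi+\nu_1\sin\phi,\ \psi_2\cos\phi+\nu_2\sin\phi\}$$

has $\theta_0=4\bar\tau$.

The space $\mathcal L=(\mathcal M\oplus V_0)^\perp$ has dimension $k(b-1)$. Any ordered orthonormal basis of $\mathcal L$, cut into consecutive groups of $b-1$ vectors, defines $V_1,\dots,V_k$. Single units have $V_j=0$.

Let $y_j$ solve

$$2h\sqrt{b_j/N}\;y_j+\beta y_j^2=b_j\bar\tau-\theta_j , \tag{24}$$

where we take the root that stays bounded as $\varepsilon\to0$. For small $\varepsilon$, this root is real and continuous in $\varepsilon$ and in the basis. Note that $y_0=0$.

*We claim that the proof is complete if $\sum_jy_j^2=1$ for some $\varepsilon>0$.*

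The right sides of (24) sum to $\beta$, because $H$ has trace $\alpha+\beta$ on $\mathcal M$. So $\sum_jy_j^2=1$ implies $\sum_j\sqrt{b_j/N}\,y_j=0$. The vectors $(\sqrt{b_j/N})_j$ and $(y_j)_j$ are then orthonormal. Hence $\mathcal M$ has an orthonormal basis $m_j$ with

$$m_j\cdot u=\sqrt{b_j/N},\qquad m_j\cdot v=y_j .$$

By (22), $Hm_j\in\mathcal M+y_jh'v'$. This is orthogonal to $V_j$, since $y_0=0$ and $V_j\perp v'$ for $j\ne0$. So $m_j$ is an eigenvector of the compression of $H$ to $\mathbb Rm_j\oplus V_j$. By (24), this compression has trace $b_j\,\mathrm{Tr}\,H/N$.

Complete $m_j$ to an orthonormal eigenbasis of the compression. Each $b_j$ is a power of two, so we may mix this basis by a normalized Sylvester–Hadamard matrix, giving $m_j$ the coefficient $+b_j^{-1/2}$ throughout. Every resulting vector $e$ has $e\cdot u=N^{-1/2}$ and $e\cdot He=\mathrm{Tr}\,H/N$. This proves the claim.

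**Step 4: the remaining scalar equation.** At $\varepsilon=0$ we have $\sum_j\theta_j=R$, and $\sum_jy_j^2=N\Sigma/(4h^2)$, where

$$\Sigma=\sum_j\frac{(\theta_j-b_j\tau)^2}{b_j}=\sum_j\frac{\theta_j^2}{b_j}-\frac{R^2}N .$$

We exhibit two bases of $\mathcal L$ for which $\Sigma$ lies on opposite sides of $4h^2/N$. Let $H_{\mathcal L}$ be the compression of $H$ to $\mathcal L$.

*First basis.* Every real symmetric matrix is orthogonally similar to one with constant diagonal [8]. In such a basis for $H_{\mathcal L}$, we have $\theta_j=b\tau+r\tau/k$ for $1\le j\le k$. By (19), (23) and $\kappa\ge3$,

$$\Sigma=r\tau^2\Big(1+\frac r{kb}\Big)<2b\tau^2\le\frac{(\kappa+1)^2}{4N}\le\frac{4h^2}N .$$

*Second basis.* The space $\mathcal L$ contains the part of the core orthogonal to $u,v,v'$. It also contains the coordinate vectors of $I_p\oplus G(x)$ other than $\psi_1,\psi_2$. By Step 2,

$$\|H_{\mathcal L}\|^2\ \ge\ (\ell-\tfrac72)+(p+2x^2-2)\ \ge\ \ell+R-6 .$$

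Take an eigenbasis of $H_{\mathcal L}$, sorted by eigenvalue. Put $d=b-1$, which is odd. If $d$ numbers $\xi_i$ lie in an interval of length $D$, then

$$d\sum_i\xi_i^2-\Big(\sum_i\xi_i\Big)^2=\sum_{i<i'}(\xi_i-\xi_{i'})^2\le\frac{d^2-1}4D^2 .$$

The lengths $D$ of our $k$ groups sum to at most $2$, so their squares sum to at most $4$. Hence

$$\sum_{j=1}^k\theta_j^2/b\ \ge\ (1-1/b)\|H_{\mathcal L}\|^2-(b-2).$$

By (20) and (23), $\Sigma>g\ge4h^2/N$.

So $\sum_jy_j^2<1$ for the first basis and $\sum_jy_j^2>1$ for the second. The space $\mathcal L$ varies continuously with $\varepsilon$, so bases with these strict inequalities also exist for small $\varepsilon>0$. After changing the sign of one vector if necessary, the two bases can be joined by a path of orthonormal bases. Somewhere on this path $\sum_jy_j^2=1$. ∎

*Proof of Theorem 2(b).* By (7) we may assume $R\le\kappa+1$. Since $g>0$, the hypothesis gives $Q>16$. This forces $\kappa\ge3$, since otherwise $Q\le4+\ln3$.

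We have $\kappa^2\le NQ$ and $Q\le N/4+\ell$. If $Q>N/2$, these would give $Q<\ln(2Q^2)$, which is false for $Q>16$. Hence $Q\le N/2$ and $\ell\le\ln N$.

Let $b$ be the power of two in $(\sqrt Q,2\sqrt Q]$. Then $8\le b\le\sqrt{2N}$. Conditions (19) hold because, for $N\ge400$,

$$8\sqrt{2N}\le N,\qquad 2\ln^2N+4+5N/8+\sqrt{2N}\le N .$$

Since $\tau<1/2$, we have $\ell+R\le2Q$. The right side of (20) therefore exceeds

$$Q-4-b-2Q/b\ \ge\ Q-4-3\sqrt Q\ >\ Q-4\sqrt Q\ \ge\ g .$$

Lemma 2 applies. ∎

## The three correlation regimes

*Proof of the Corollary.* In all three cases, Theorem 1(a) excludes $T>T_N^{\rm rb}$.

(i) Either hypothesis gives $\kappa\ge e^6$ and $N=(\kappa^2-1)/g>100\kappa$. The necessity of $R>1$ for odd $N$ is Theorem 2(a). By (7), it remains to treat $R\le\kappa+1$, and this implies $\tau<1/2$.

Under the first hypothesis, $Q\ge\ell>16$. Then $Q-4\sqrt Q\ge\ell-4\sqrt\ell\ge g$, and Theorem 2(b) applies.

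Under the second hypothesis, use Lemma 2 with $b=2$. Conditions (19) follow from $N>100\kappa$ and $2n\le\kappa$. The right side of (20) equals $\ell/2-3+R(\frac12-\tau)$, which exceeds $g$.

(ii) The temperature $T_*$ corresponds to the root $\tau_*\in(0,\frac12)$ of $N\tau(1-\tau)=g-\ell$, that is, of $Q=g$. For large $N$, the hypothesis gives $g-\ell\ge\delta'g$, with $\delta'>0$ depending only on $\delta$. For $0<x\le y\le\frac12$,

$$y(1-y)-x(1-x)\ \ge\ \tfrac12(1-x/y)^2\,y(1-y).$$

So moving $\tau$ away from $\tau_*$ by a fixed factor, within $(0,\frac12]$, changes $Q$ by at least a fixed fraction of $g$. Note that $g\to\infty$ as $N\to\infty$.

If $T<(1-\delta)T_*$, then $Q+1<g$ and $N\tau<N\tau_*\le\sqrt{Ng}<\kappa$. Theorem 2(a) excludes $T$.

If $T\ge(1+\delta)T_*$ and $\tau<\frac12$, then $Q-4\sqrt Q\ge g$ and $N\tau>g-\ell>1$. Theorem 2(b) applies.

Finally, let $\tau\ge\max\{\frac12,\sqrt{1+\delta}\,\tau_*\}$. This maximum exceeds $\sqrt{\tau_*(1-\tau_*)}$ by a positive amount, uniformly for $\tau_*\in[0,\frac12]$. Since $(\kappa+1)/N=\sqrt{\tau_*(1-\tau_*)}+o(1)$, the range (7) covers these temperatures up to $T_N^{\rm rb}$.

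(iii) We always have $Q\le N/4+\ell$. So Theorem 2(a) forces $N\tau>\kappa$, which means $T>2[1+(N-1)c]/N^2$. For odd $N$, the converse is (7). ∎
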